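# LOCAL MINIMAX BOUNDS FOR MULTI-LABEL RANKING WITH UNKNOWN MONOTONE LOCAL PRECISION RATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In multi-label classification, sorting all object–class pairs by their local precision rates (LPRs) maximizes pooled precision and recall at every call rate, provided the LPRs are known. We determine how much of this optimality can be kept when the LPRs of $K$ classes must be learned from $M$ independent labeled objects. For monotone LPRs, we give an explicit formula for the local minimax loss in correct assignments, at every set of LPR curves and every call rate. We also show that a single ranking, based on classwise isotonic regression, attains this loss. Both statements hold up to a universal constant factor and an additive term of order $K/M$. They require no smoothness and allow arbitrary dependence among classes. We prove that no method can avoid the additive term in general, and give conditions under which it can be dropped. Without monotonicity, we obtain a slightly weaker upper bound relative to the best class-specific thresholds.

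**Key words and phrases:** Isotonic regression, local false discovery rate, local minimax risk, local precision rate, multi-label classification, precision-recall curve.

## 1. Introduction

Many classification tasks allow an object to carry several labels, as when a patient has more than one disease or a gene has more than one function. A common practice is to train one classifier per class. The resulting scores are not comparable across classes, so a second step is needed to combine them.

Jiang et al. (2014) proposed the local precision rate (LPR) for this step. Their Theorem 1 treats two classes with smooth precision functions and monotone LPRs. It shows that accepting the candidates with the largest LPRs maximizes pooled precision for any fixed expected number of assignments, and the authors indicate the extension to more classes. Cai and Sun (2009) have a parallel result for grouped hypotheses, and Ho et al. (2018) and Ye et al. (2022) extend the approach to class hierarchies. These optimality properties concern the true LPRs. For estimating them, Jiang et al. (2014) obtain the rates $M^{-2/7}$ and $M^{-2/5}$ from $M$ training objects, and Ye et al. (2022) obtain $(\log M/M)^{1/3}$ for a multivariate version. Such rates do not say how much precision a learned ranking has to lose.

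More is known about decisions based on a single score. Isotonic regression (Ayer et al. (1955)) was applied to classifier scores by Zadrozny and Elkan (2002). Hu, Tian, and Yang (2024) and Gopalan et al. (2025) show that it competes with every monotone transformation of the score, for many losses at once, with worst-case error $M^{-1/2}$ up to logarithms. For unlabeled p-values and a fixed cost ratio, Soloff, Xiang, and Fithian (2024) derive an asymptotic regret of order $M^{-2/3}$ under smoothness, and Wadekar and Soloff (2026) prove a finite-sample bound of order $M^{-1/2}$ without monotonicity. For many groups, each with one unknown effect, Casacuberta and Hardt (2026) show that allocating a budget can be easier than estimating the effects. Optimality at each individual function has been developed for a single convex function by Cai and Low (2015), Zhu et al. (2016), and Cai, Chen, and Zhu (2023).

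This paper proves a version of the theorem of Jiang et al. (2014) in which the monotone LPRs are unknown, need not be continuous, and belong to any number $K\ge 2$ of dependent classes. We compare the ranking by isotonic estimates with a competitor that is told the target call rate, and is told each LPR curve up to an error that the data of that class cannot reliably detect. In the worst case over this remaining uncertainty, the loss of the ranking is at most a universal constant times the sum of the competitor's loss and $K/M$. The estimator is classical. Our contribution is the explicit local rate and the matching bounds, which to our knowledge are new even for $K=2$. The rate has a feature absent from single-score problems: the class whose threshold is hardest to locate does not contribute to it.

Section 2 states the main results, including a bound for non-monotone LPRs. Section 3 evaluates the rate in two settings, and Section 4 discusses limitations. All proofs are in the Appendix.

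## 2. Method

### 2.1. Problem formulation and notations

There are $K\ge2$ classes, each with a fixed classifier. A random object has scores $S_1,\dots,S_K$ and labels $Q_1,\dots,Q_K\in\{0,1\}$, with arbitrary dependence among classes. The training set consists of $M\ge1$ independent copies. We take the cdf $F_k$ of $S_k$ to be continuous; atoms can be split by attaching an independent uniform tie-breaker to each score. Then $U_k=1-F_k(S_k)$ is uniform, and we put
$$\ell_k(t)=P(Q_k=1\mid U_k=t),\qquad H_k(t)=\int_0^t\ell_k .$$
In the notation of Jiang et al. (2014), $\ell_k(t)=LPR_k(1-t)$. We call $\ell=(\ell_1,\dots,\ell_K)$ the *profile*, and call it *monotone* if every $\ell_k$ is nonincreasing. Unmarked integrals are with respect to Lebesgue measure, and $C$ denotes a universal constant that may change from line to line.

A threshold rule assigns an object to class $k$ when $U_k\le t_k$. Its *call rate* is $c=\sum_kt_k$ and its *hit rate* is $\sum_kH_k(t_k)$. Dividing the hit rate by $c$ gives the pooled precision, and dividing it by $\sum_kP(Q_k=1)$ gives the pooled recall. The best hit rate is
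$$V(c)=\max\Big\{\sum_kH_k(t_k):\ t\in[0,1]^K,\ \sum_kt_k=c\Big\}.$$

A general *rule* with call rate $c$ uses the training data, and possibly randomization, to choose assignment probabilities $\phi_k:[0,1]\to[0,1]$ with $\sum_k\int\phi_k=c$. We hold the $F_k$ fixed and allow rules to know them. The *regret* of a rule is
$$\Delta(\phi)=V(c)-\sum_k\int\phi_k\ell_k. \tag{2.1}$$
Thus $\Delta/c$ is the loss in precision, and $\Delta/V(c)$ is the relative loss in both precision and recall.

Suppose that $\sum_kt_k=c$, and that functions $g_k$ satisfy $g_k\ge a$ on $[0,t_k)$ and $g_k\le a$ on $(t_k,1]$. The Neyman–Pearson argument gives
$$\sum_k\int g_k(\mathbb I_{[0,t_k]}-\phi_k)=\sum_k\int|g_k-a|\,|\mathbb I_{[0,t_k]}-\phi_k|\ge0. \tag{2.2}$$
With $g_k=\ell_k$, this is the optimality of ranking by known LPRs.

For unknown LPRs, fit the training labels of class $k$ by least squares, subject to being nonincreasing in $U_k$. Let $\hat\ell_k:[0,1]\to[0,1]$ be any nonincreasing interpolant of the fitted values. A step function will do, and it can be computed from the order of the scores without knowing $F_k$. The *isotonic ranking* sorts object–class pairs by decreasing $\hat\ell_k(U_k)$, resolving ties by class index and then by decreasing score. Cutting it at call rate $c$ gives thresholds $\hat t_k$, whose regret we denote by $\hat\Delta(c)$.

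### 2.2. Optimization based on estimated local precision

Put $\theta_k=\arcsin\sqrt{\ell_k}$. For a monotone profile $\ell$, let $\mathcal N(\ell)$ consist of all joint laws whose profile $\ell'$ is monotone and satisfies
$$\int_0^1(\theta_k'-\theta_k)^2\le\frac1M,\qquad k=1,\dots,K.$$
Any test of $\ell_k$ against such an $\ell_k'$ from the data of class $k$ has error probabilities summing to at least $1/8$; see (A.3). Define
$$R^*(\ell,c)=\inf_\phi\sup_{\mathcal N(\ell)}E\Delta(\phi),\qquad \hat R(\ell,c)=\sup_{\mathcal N(\ell)}E\hat\Delta(c). \tag{2.3}$$
The rule in the local minimax risk $R^*$ may be designed for the particular $\ell$ and $c$. The isotonic ranking uses neither.

To evaluate these risks, set $\varepsilon=1/(3\sqrt M)$. For a level $a\in[0,1]$, write $\alpha=\arcsin\sqrt a$ and $v=a(1-a)$, and let
$$T_k^-(a)=\min\Big\{t\in[0,1]:\int_t^1(\theta_k-\alpha)_+^2\le\varepsilon^2\Big\},$$
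$$T_k^+(a)=\max\Big\{t\in[0,1]:\int_0^t(\alpha-\theta_k)_+^2\le\varepsilon^2\Big\}.$$
The *window* $[T_k^-,T_k^+]$ contains the points at which a small perturbation of $\ell_k$ can cross $a$. It is a monotone analogue of the water-filling construction of Cai, Chen, and Zhu (2023). With $w_k=T_k^+-T_k^-$, define
$$\Omega(a)=\sqrt{\frac{a(1-a)}M}\,\Big\{\sum_{k=1}^K\sqrt{w_k(a)}-\max_k\sqrt{w_k(a)}\Big\}. \tag{2.4}$$

The *central level* $a_c$ is any solution of
$$\sum_k\frac{T_k^-(a)+T_k^+(a)}2=c. \tag{2.5}$$
The left side is continuous and nonincreasing in $a$. If it is always above $c$ we set $a_c=1$, and if it is always below $c$ we set $a_c=0$.

**Theorem 1.** *Let $\ell$ be a monotone profile, $K\ge2$, $M\ge1$, and $0<c<K$.*

*(a) Under every law in $\mathcal N(\ell)$ and for every $x>0$,*
$$P\Big[\hat\Delta(c)>Cx\Big\{\Omega(a_c)+\frac KM\Big\}\Big]\le2e^{-x}.$$

*(b) We have $R^*(\ell,c)\ge\Omega(a_c)/C-K/M$. Consequently,*
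$$R^*(\ell,c)\le\hat R(\ell,c)\le C\Big\{R^*(\ell,c)+\frac KM\Big\}. \tag{2.6}$$

*(c) Let $p=V(c)/c$ be the optimal precision. If $c<K/4$ and $c(1-p)\ge K/M$, then*
$$\hat R(\ell,c)\le\frac{C}{1-p}\,R^*(\ell,c).$$

Thus $R^*$, $\hat R$, and $\Omega(a_c)$ agree up to universal constant factors once $K/M$ is added to each. The widest window is omitted in (2.4) because the call rate determines one threshold from the others.

The second condition in (c) says that the optimal rule makes, on average, at least one false assignment per class among $M$ objects. The constant in (c) does not deteriorate when labels are rare.

The whole precision-recall curve is controlled on one event at the price of a logarithm.

**Corollary 1.** *Let $\ell$ be monotone and $0<q<1$. Under every law in $\mathcal N(\ell)$, with probability at least $1-q$,*
$$\hat\Delta(c)\le C\log\Big(\frac{2M}q\Big)\Big\{R^*(\ell,c)+\frac KM\Big\}\quad\text{for all }c\in(0,K).$$

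### 2.3. The additive term

When $K$ and $M$ are large, no method satisfies (2.6) with an additive term of smaller order, whatever constant multiplies $R^*$.

**Theorem 2.** *Let $A\ge1$, $\kappa=4(A+1)$, $K\ge2e^{2\kappa}$, and $M\ge2\kappa$. There is a call rate $c$ such that, for every rule $\phi$, some law with a monotone profile $\ell$ has*
$$E\Delta(\phi)\ge A\,R^*(\ell,c)+\frac{e^{-2\kappa}}4\,\frac KM .$$

The laws used in the proof have optimal precision one, in agreement with Theorem 1(c).

### 2.4. Non-monotone LPRs

Sub-populations within a class can destroy monotonicity, as in Simulation II of Jiang et al. (2014). For an arbitrary profile, let $\bar\ell_k$ be the derivative of the least concave majorant of $H_k$. The profile $\bar\ell$ is monotone, and its best hit rate $\bar V(c)$ is at least $V(c)$.

Choose $\lambda\in[0,1]$ with $\sum_k|\{\bar\ell_k>\lambda\}|\le c\le\sum_k|\{\bar\ell_k\ge\lambda\}|$, where $|\cdot|$ denotes length. Let $\bar w_k$ be the window widths of $\bar\ell$ at level $\lambda$.

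We now order tied estimates at random, so that all pairs whose estimate equals the cutoff are accepted with the same probability. Let $\tilde V(c)$ be the resulting hit rate.

**Theorem 3.** *For every profile, $0<c<K$, and $x>0$, with probability at least $1-2e^{-x}$,*
$$\bar V(c)-\tilde V(c)\le Cx\Big[\min\Big\{\sqrt{\frac{\lambda(1-\lambda)}M}\sum_{k=1}^K\sqrt{\bar w_k},\ \sqrt{\frac{Kc}M}\Big\}+\frac{K\log(2M)}M\Big].$$

In particular, this bounds the regret relative to the best class-specific thresholds. Unlike (2.4), the sum includes every class.

### 2.5. Algorithm for the ranking

Algorithm 1 has no tuning parameter. Its first step takes $O\{KM\log(2M)\}$ operations.

**Algorithm 1** Isotonic LPR ranking

**Require:** Training scores and labels, and the scores of the objects to be classified.

**Ensure:** One ranking of all object–class pairs.

1. For each class, sort the training labels by score and apply the pool-adjacent-violators algorithm.
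2. Give each new score the fitted value of the largest training score not exceeding it, or the smallest fitted value if there is none.
3. Sort all pairs by these values. Resolve ties by class and then by score (Theorem 1), or at random (Theorem 3).

## 3. Examples

### 3.1. Example I: the shape of the LPRs at the cutoff

**Corollary 2.** *Fix $K$, a monotone profile, $\lambda\in(0,1)$, and $c=\sum_kt_k^*$ with $t_k^*\in(0,1)$. Suppose that, for $t\ne t_k^*$ near $t_k^*$, the difference $\ell_k(t)-\lambda$ has the sign of $t_k^*-t$, and its absolute value lies between two positive multiples of $|t-t_k^*|^{\beta_k}$, where $\beta_k\ge0$. Let $\beta$ be the second largest of the $\beta_k$, counted with multiplicity. As $M\to\infty$, both $R^*(\ell,c)$ and $\hat R(\ell,c)$ are of exact order*
$$M^{-(\beta+1)/(2\beta+1)}.$$

Nonzero derivatives give $M^{-2/3}$, jumps give $M^{-1}$, and increasingly flat crossings approach $M^{-1/2}$. With two classes, a jump in either LPR gives $M^{-1}$, however flat the other crossing is.

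### 3.2. Example II: the worst case

**Corollary 3.** *For $K/M\le c\le K/2$, the minimax expected loss in precision over all laws with monotone profiles is $\sqrt{K/(cM)}$ up to universal constant factors, and the isotonic ranking attains it. If also $c\ge K\log^2(2M)/M$, the same holds over all laws, relative to the best thresholds, when ties are ordered at random.*

The effective sample size is therefore $cM/K$, the average number of training objects per class that lie above the thresholds.

## 4. Discussion and Conclusions

For monotone LPRs, the cost of not knowing them is described by (2.4), up to constants and a term of order $K/M$. One ranking achieves this at every profile and call rate. The cost depends on the curves near the cutoff, and can be much smaller than the error in estimating them.

The results have limits. We have not optimized the constants, and those in the proofs are large. Rules are compared at equal call rates, as in Theorem 1 of Jiang et al. (2014). For non-monotone profiles, we prove a matching lower bound only in the worst case. Finally, the benchmark (2.3) is local in the profile but worst-case over the dependence among classes. When a dependence model is available, the multivariate LPRs of Ye et al. (2022) can improve on $V(c)$, and our results do not determine the cost of learning them.

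## Appendix

## A. Preliminaries

We suppress the class index when only one class is involved.

### A.1. Angles and windows

Let $\theta,\alpha\in[0,\pi/2]$, $a=\sin^2\alpha$, and $d=|\theta-\alpha|$. Then $|\sin^2\theta-a|=\sin d\,\sin(\theta+\alpha)$, and $\max(\sin d,\sqrt v)\le\sin(\theta+\alpha)\le2\sqrt v+d$. Since $2d/\pi\le\sin d\le d$,
$$\tfrac15d(\sqrt v+d)\le|\sin^2\theta-a|\le d(2\sqrt v+d). \tag{A.1}$$
Hence, for every $\gamma>0$,
$$|\sin^2\theta-a|\le\gamma+(1+v/\gamma)d^2. \tag{A.2}$$

The Hellinger affinity of two laws of $(U,Q)$ is $\int\cos(\theta-\theta')\ge1-\frac12\int(\theta-\theta')^2$, and affinities multiply over independent observations. If $P_0$ and $P_1$ have affinity $\rho$, Le Cam's inequality (Tsybakov (2009), Chapter 2) gives
$$E_0\psi+E_1(1-\psi)\ge\rho^2/2 \tag{A.3}$$
for every statistic $\psi\in[0,1]$.

**Lemma 1.** *Let $\ell$ be nonincreasing.*

*(i) $T^-$ and $T^+$ are continuous and nonincreasing in $a$, and $w\ge4\varepsilon^2/\pi^2$. If $T^+<1$, then $w\ge\varepsilon^2/\alpha^2$.*

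*(ii) With $\delta=\varepsilon/\sqrt w$, we have $\theta\ge\alpha+\delta$ on $[0,T^-)$ and $\theta\le\alpha-\delta$ on $(T^+,1]$.*

*(iii) Put $\Gamma=\delta(\sqrt v+\delta)$ and $r=\Gamma w=\varepsilon\sqrt{vw}+\varepsilon^2$. Then $\Gamma<4$ and $\varepsilon^2(1+v/\Gamma)\le r$.*

**Proof.** The integral $\int_0^t(\alpha-\theta)_+^2$ is jointly continuous, nondecreasing in $\alpha$, and strictly increasing in $t$ wherever it is positive. It is therefore below $\varepsilon^2$ for $t<T^+$ and above it for $t>T^+$. Both inequalities persist under small changes of $\alpha$. So $T^+$ is continuous and nonincreasing, and the same holds for $T^-$ by symmetry.

Monotonicity gives $\theta>\alpha$ on $[0,T^-)$ and $\theta<\alpha$ on $(T^+,1]$, so $T^-\le T^+$. If $T^+<1$, then $\int_{T^-}^{T^+}(\alpha-\theta)_+^2=\varepsilon^2$. Thus $w\alpha^2\ge\varepsilon^2$, and $w\{\alpha-\theta(t)\}^2\ge\varepsilon^2$ for $t>T^+$. The case $T^->0$ is symmetric, and in the remaining case $w=1$. This proves (i) and (ii). Part (iii) follows from $\delta\le\pi/2$ and $\Gamma\ge\delta\sqrt v$. ∎

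### A.2. Counts

Let $\|X\|=\inf\{s>0:Ee^{|X|/s}\le2\}$. This is a norm, so the triangle inequality holds under any dependence. It satisfies $E|X|\le\|X\|$ and $P(|X|>x\|X\|)\le2e^{-x}$. Conversely, a tail bound $P(|X|>x)\le ne^{-x/s}$ for all $x>0$, with $n\ge1$, implies $\|X\|\le Cs\log(2n)$.

From here on, $(U_i,Q_i)$, $i\le M$, denotes the training sample of one class, and $\mu$ is the empirical distribution of the $U_i$.

**Lemma 2.** *Fix $m\in[0,1]$ and $\mathcal Q\subset\{0,1\}$. Let $N(t)$ count the $i$ with $m<U_i\le t$ and $Q_i\in\mathcal Q$, and let $\nu(t)=EN(t)$. For $0<\eta\le1$ and $x>0$,*
$$P\Big[\sup_{t\ge m}\{|N(t)-\nu(t)|-\eta\nu(t)\}>x\Big]\le4e^{-\eta x}.$$

**Proof.** First let the sample size be Poisson with mean $M$. Since $e^{\pm\eta}-1\mp\eta\le\eta^2$, the processes $\exp\{\pm\eta(N-\nu)-\eta^2\nu\}$ are nonnegative supermartingales. The maximal inequality bounds the probability of each one-sided event by $e^{-\eta x}$.

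The upper event persists when observations are added, and the lower event persists when they are removed. Since $M$ is a median of the Poisson law with mean $M$, returning to sample size $M$ at most doubles each bound. ∎

Let $B_t$ be the supremum of $\big|\mu(J)-|J|\big|-|J|/2$ over intervals $J\subset[0,1]$ with an endpoint at $t$. Lemma 2 and its mirror image give
$$P(MB_t>x)\le8e^{-x/2}. \tag{A.4}$$
Let $B^*=\sup_tB_t$. Rounding endpoints inward and outward to multiples of $1/M$ shows that $B^*\le\max_jB_{j/M}+3/M$. Hence $\|B^*\|\le C\log(2M)/M$.

Suppose that $h:J\to[0,2]$ is monotone on an interval $J$ and increases toward the endpoint $t$. Integrating over its level sets gives
$$\int_Jh\,d\mu\le2\int_Jh+4B_t,\qquad\int_Jh\le2\int_Jh\,d\mu+4B_t. \tag{A.5}$$

### A.3. The isotonic fit

Order the sample by increasing $U_i$. The partial sums of the fitted values form the least concave majorant of the partial sums of the labels (Robertson, Wright, and Dykstra (1988), Chapter 1). The two sums agree at the end of each maximal block of equal fitted values. Consequently,
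$$\sum_{m<U_i\le t}\hat\ell(U_i)\le\sum_{m<U_i\le t}Q_i\quad\text{if the last sample point in }(m,t]\text{ ends a block}. \tag{A.6}$$
The next statement is a one-sided form of the lemma of Marshall (1970).

**Lemma 3.** *For nonincreasing $g$ and $t\ge m$,*
$$\int_{(m,t]}(\hat\ell-g)\,d\mu\le\max_{s\ge m}\frac1M\sum_{m<U_i\le s}\{Q_i-g(U_i)\}.$$

**Proof.** Within a block, the terms $\hat\ell(U_i)-g(U_i)$ are nondecreasing, so their partial sums are convex in the index. The left side is therefore maximized by the empty sum or at the end of a block, where (A.6) applies. ∎

## B. Proof of Theorem 1

Call a level $a$ *admissible* if $\sum_kT_k^-\le c\le\sum_kT_k^+$. The central level is admissible, including in the two boundary cases, because $T_k^-(1)=0$ and $T_k^+(0)=1$.

Fix an admissible $a$, and choose $\tau\in[0,1]$ so that the points $m_k=T_k^-+\tau w_k$ sum to $c$. Put $\bar\tau=\min(\tau,1-\tau)$. Relabel the classes so that $w_1\ge\dots\ge w_K$. We prove that
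$$\|\hat\Delta(c)\|\le C\{\Omega(a)+K/M\}\quad\text{under every law in }\mathcal N(\ell), \tag{B.1}$$
$$R^*(\ell,c)\ge\frac{\bar\tau\varepsilon^2}{70}\sum_{k\ge2}\min(y_k^2,y_k),\qquad y_k=\frac{\sqrt{vw_k}}{\varepsilon}. \tag{B.2}$$

### B.1. An inequality for one class

As in offset arguments (Liang, Rakhlin, and Sridharan (2015)), we retain a negative drift inside each supremum. Integrals $\int_m^t$ are oriented.

**Lemma 4.** *Let $\ell$ be nonincreasing, $m\in[0,1]$, and $0<\gamma\le1$. Suppose that*
$$\int_m^1(\theta-\alpha)_+^2\le16\varepsilon^2,\qquad\int_0^m(\alpha-\theta)_+^2\le16\varepsilon^2. \tag{B.3}$$
*Put $D(t)=\int_m^t(a-\ell)_+$ for $t\ge m$, and $D(t)=\int_t^m(\ell-a)_+$ for $t<m$. There is a random variable $Z\ge0$ with $\|Z\|\le C\varepsilon^2(1+v/\gamma)$ such that, for all $t\in[0,1]$,*
$$D(t)+\int_m^t(\ell-a)\le\gamma|t-m|+16\varepsilon^2(1+v/\gamma), \tag{B.4}$$
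$$D(t)+16\int_m^t(\hat\ell-a)\le16\gamma|t-m|+Z. \tag{B.5}$$

**Proof.** The reflection $(U,Q,a)\mapsto(1-U,1-Q,1-a)$ exchanges the two sides of $m$, so it suffices to treat $t\ge m$. The left side of (B.4) is then $\int_m^t(\ell-a)_+$, and (A.2) and (B.3) give the bound.

For (B.5), put $b=a+\gamma$ and $g=b-(a-\ell)_+/2$, which is nonincreasing. Let $Z_0\ge0$ be the right side of Lemma 3 for this $g$. We first show that
$$\|Z_0\|\le C(1+v/\gamma)/M. \tag{B.6}$$
With all functions evaluated at $U_i$,
$$Q_i-g\le\Big\{Q_i-\ell-\frac{|\ell-a|+\gamma}2\Big\}+\frac32\Big(\ell-a-\frac\gamma3\Big)_+ .$$

Take $\eta=1/\{2(1+v/\gamma)\}$. Since $\ell(1-\ell)\le v+|\ell-a|$,
$$E\{e^{\eta(Q_i-\ell)}\mid U_i\}\le e^{\eta^2\ell(1-\ell)}\le e^{\eta(|\ell-a|+\gamma)/2}.$$
Condition on the $U_i$ and apply the maximal inequality for supermartingales. The largest partial sum of the terms in braces exceeds $x$ with probability at most $e^{-\eta x}$, so its norm is at most $C/\eta$.

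The variables $(\ell(U_i)-a-\gamma/3)_+\mathbb I(U_i>m)$ are independent and lie in $[0,1]$. By (A.2) and (B.3), each has mean at most $16\varepsilon^2(1+3v/\gamma)$. Their sum $W$ satisfies $Ee^W\le e^{2EW}$, so $\|W\|\le C(1+v/\gamma)$. This proves (B.6).

Lemma 3 states that, for every $t\ge m$,
$$\int_{(m,t]}(\hat\ell-b)\,d\mu+\frac12\int_{(m,t]}(a-\ell)_+\,d\mu\le Z_0. \tag{B.7}$$
Since $\hat\ell$ is nonincreasing, this gives $\int_{(m,1]}(\hat\ell-b)_+\,d\mu\le Z_0$. By (A.5),
$$\int_m^1(\hat\ell-b)_+\le2Z_0+4B_m. \tag{B.8}$$
Applying (A.5), then (B.7), then (A.5) again, we also get
$$D(t)\le8\int_m^t(b-\hat\ell)_++4Z_0+20B_t. \tag{B.9}$$

For each integer $0\le j\le MD(1)$, let $s_j$ be the first point of $[m,1]$ with $D(s_j)=j/M$. These points are not random. Put $Z_1=\max_j(40B_{s_j}-j/M)\ge0$. By (A.4),
$$P(MZ_1>x)\le\sum_{j\ge0}8e^{-(x+j)/80},$$
so $\|Z_1\|\le C/M$. Given $t$, take $j=\lfloor MD(t)\rfloor$. Then $s_j\le t$, and (B.9) at $s_j$ yields
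$$D(t)\le2D(s_j)+\frac{1-j}M\le16\int_m^t(b-\hat\ell)_++8Z_0+Z_1+\frac1M .$$
Together with (B.8), this gives (B.5) with $Z=40Z_0+64B_m+Z_1+1/M$. ∎

### B.2. Proof of (B.1)

Fix a law in $\mathcal N(\ell)$ with profile $\ell'$. Let $\delta_k,\Gamma_k,r_k$ be the quantities of Lemma 1 for $\ell_k$, and put
$$r_+=\sum_{k\ge2}r_k=\frac{\Omega(a)}3+(K-1)\varepsilon^2 .$$
The $L_2$ distance between $\theta_k'$ and $\theta_k$ is at most $3\varepsilon$, and $m_k$ lies in the window of $\ell_k$. Hence $\ell_k'$ satisfies (B.3) at $m_k$. Let $D_k$ be the function of Lemma 4 for $\ell_k'$ and $m_k$.

If $t>m_k+37w_k$, then $\theta_k'(t)\le\alpha-\delta_k/2$. Otherwise, Lemma 1(ii) and monotonicity would give $\theta_k'-\theta_k>\delta_k/2$ on an interval longer than $36w_k$, and thus $\int(\theta_k'-\theta_k)^2>9\varepsilon^2$. The symmetric statement holds to the left of $m_k$. By (A.1), the integrand of $D_k$ is at least $\Gamma_k/20$ at distance more than $37w_k$ from $m_k$. Therefore
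$$\Gamma_k|t-m_k|\le20D_k(t)+37r_k. \tag{B.10}$$

The next step removes the widest window. Put $\gamma_k=\Gamma_k/1280$ for $k\ge2$, and put $\gamma_1=\gamma_2$. Then $\gamma_1\le\gamma_k\le1$ for all $k$. Whenever $\sum_kt_k=c$, we have $|t_1-m_1|\le\sum_{k\ge2}|t_k-m_k|$. With (B.10), this gives
$$16\sum_{k\ge1}\gamma_k|t_k-m_k|\le\frac1{40}\sum_{k\ge2}\Gamma_k|t_k-m_k|\le\frac12\sum_{k\ge1}D_k(t_k)+r_+. \tag{B.11}$$
Lemma 1(iii) also gives $\sum_{k\ge1}\varepsilon^2(1+v/\gamma_k)\le Cr_+$. Apply Lemma 4 to each class with $\gamma=\gamma_k$. The resulting variables satisfy $\|\sum_kZ_k\|\le Cr_+$.

Let $t^*$ be optimal for $\ell'$. Summing (B.4) and using (B.11),
$$\sum_k\int_{m_k}^{t_k^*}(\ell_k'-a)\le Cr_+ .$$
By (2.2) with $g_k=\hat\ell_k$, we have $\sum_k\int_{m_k}^{\hat t_k}(\hat\ell_k-a)\ge0$. Summing (B.5) and using (B.11),
$$\sum_kD_k(\hat t_k)\le2r_++2\sum_kZ_k .$$
Finally, $-\int_{m_k}^t(\ell_k'-a)\le D_k(t)$ for all $t$, so
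$$0\le\hat\Delta(c)=\sum_k\int_{m_k}^{t_k^*}(\ell_k'-a)-\sum_k\int_{m_k}^{\hat t_k}(\ell_k'-a)\le Cr_++2\sum_kZ_k .$$
Taking norms proves (B.1). ∎

### B.3. Proof of (B.2)

We use Assouad's method (Tsybakov (2009), Chapter 2), pairing classes so that the call rate is preserved. For $e\in\{-1,1\}^{\lfloor K/2\rfloor}$, define
$$z_{2j-1}=m_{2j-1}-e_j\bar\tau w_{2j},\qquad z_{2j}=m_{2j}+e_j\bar\tau w_{2j},$$
with $z_K=m_K$ if $K$ is odd. Each $z_k$ lies in its window, and $\sum_kz_k=c$.

Let $h_k=\min(\sqrt v,\delta_k)$. Define $\theta_k^e$ to be $\alpha+h_k$ on $[T_k^-,z_k]$, to be $\alpha-h_k$ on $(z_k,T_k^+]$, and to equal $\theta_k$ elsewhere. Its values lie in $[0,\pi/2]$, because $\sqrt v\le\min(\alpha,\pi/2-\alpha)$. It is nonincreasing by Lemma 1(ii).

The integral of $(\theta_k-\alpha)^2$ over the window is at most $2\varepsilon^2$, and $h_k^2w_k\le\varepsilon^2$. The $L_2$ distance from $\theta_k^e$ to $\theta_k$ is thus at most $(\sqrt2+1)\varepsilon<3\varepsilon$. Hence the law $P_e$ with this profile and independent classes belongs to $\mathcal N(\ell)$.

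We may assume $\bar\tau>0$. Given a rule $\phi$, let $\psi_j$ be the average of $\phi_{2j}$ over the interval with center $m_{2j}$ and length $2\bar\tau w_{2j}$. By (2.2) and (A.1), its regret under $P_e$ satisfies
$$\Delta(\phi)\ge\sum_j\frac{\sqrt v\,h_{2j}}5\cdot2\bar\tau w_{2j}\,|\mathbb I(e_j=1)-\psi_j|.$$

Changing $e_j$ changes two classes, each by at most $4\varepsilon^2$ in squared $L_2$ distance. The affinity between the two laws of the training set is at least $(1-2\varepsilon^2)^{2M}\ge5/9$. By (A.3), the two expectations of $|\mathbb I(e_j=1)-\psi_j|$ sum to at least $25/162>1/7$. Averaging over $e$,
$$R^*(\ell,c)\ge\frac{\bar\tau}{35}\sum_j\sqrt v\,h_{2j}w_{2j}.$$
Now $\sqrt v\,h_kw_k=\varepsilon^2\min(y_k^2,y_k)$, which is nonincreasing in $k$. The even indices therefore carry at least half of the sum over $k\ge2$. This proves (B.2). ∎

### B.4. Completion of the proof

Take $a=a_c$. Part (a) follows from (B.1).

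For (b), if (2.5) has no solution then $\Omega(a_c)=0$ and the lower bound is trivial. Otherwise $\bar\tau=1/2$. Since $\min(y^2,y)\ge y-1/4$ and $\varepsilon^2\sum_{k\ge2}y_k=\Omega(a)/3$, (B.2) gives $R^*\ge\Omega(a_c)/420-K/M$. In both cases, (2.6) follows from (B.1).

For (c), use $1-\ell_k=\cos^2\theta_k\le2(1-a)+2(\alpha-\theta_k)_+^2$. This gives
$$c(1-p)\le\sum_k\int_0^{m_k}(1-\ell_k)\le2c(1-a)+\frac{2K}{9M},$$
and hence $1-a\ge(1-p)/3>0$. At level zero, the left side of (2.5) is at least $K/2>c$. So $a$ lies in $(0,1)$ and solves (2.5).

Each class with $T_k^+=1$ contributes at least $1/2$ to (2.5), so there are at most $2c<K/2$ such classes. At least $(K-1)/2$ indices $k\ge2$ therefore have $T_k^+<1$. For these indices, Lemma 1(i) gives
$$y_k^2\ge\frac v{\alpha^2}\ge\frac{4(1-a)}{\pi^2}.$$
By (B.2), $R^*\ge(1-p)K/(CM)$, and (c) follows from (2.6). ∎

We record one more consequence for Appendix D. Lemma 1(i) gives $y_k\ge2\sqrt v/\pi$, so $\min(y_k^2,y_k)\ge2v(y_k+1)/\pi^2$. At every admissible level, (B.2) then yields
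$$R^*(\ell,c)\ge\frac{\bar\tau v}C\Big\{\Omega(a)+\frac KM\Big\}. \tag{B.12}$$

## C. Proofs of Theorems 2 and 3

### C.1. Proof of Theorem 2

Let $c=\lfloor Ke^{-2\kappa}/2\rfloor$, so that $c\ge Ke^{-2\kappa}/4$. Choose $c$ classes uniformly at random, call them perfect, and give them $\ell_k\equiv1$. Give the others $\ell_k\equiv1-\kappa/M$, and let the classes be independent.

For each such profile, consider the rule that assigns every object to exactly the perfect classes. Under any law in $\mathcal N(\ell)$, its regret is at most the sum of $\int\cos^2\theta_k'\le\int(\pi/2-\theta_k')^2$ over those classes. Thus $R^*(\ell,c)\le c/M$.

Let $n$ be the number of classes with no negative training label. Given the data, the perfect set is uniform among the $c$-subsets of these $n$ classes. Each class is therefore perfect with posterior probability at most $c/n$, and every rule has posterior expected regret at least $(\kappa c/M)(1-c/n)$.

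The variable $n-c$ is binomial with mean $(K-c)(1-\kappa/M)^M\ge Ke^{-2\kappa}/2\ge c$. A binomial variable is at least the integer part of its mean with probability at least $1/2$, so $P(n\ge2c)\ge1/2$. The average regret is thus at least $\kappa c/(4M)=(A+1)c/M$. At least one of the profiles has this much expected regret, which proves the theorem. ∎

### C.2. Proof of Theorem 3

Write $v=\lambda(1-\lambda)$ and
$$L_k(t)=\max_u\{H_k(u)-\lambda u\}-\{H_k(t)-\lambda t\}\ge0 .$$
This function vanishes at $|\{\bar\ell_k>\lambda\}|$ and $|\{\bar\ell_k\ge\lambda\}|$, where $H_k$ touches its concave majorant. Some mixture of these two threshold vectors has call rate $c$. We write $(m_k)$ for either vector.

Likewise, the randomized ranking with cutoff $\hat a$ is a mixture of the threshold vectors $(|\{\hat\ell_k>\hat a\}|)_k$ and $(|\{\hat\ell_k\ge\hat a\}|)_k$. We write $(s_k)$ for either of these. Let $\mathrm{Av}$ denote averaging over both mixtures. We have $\bar V(c)=\lambda c+\sum_k\max_u\{H_k(u)-\lambda u\}$, and the ranking maximizes the estimated hit rate. Hence
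$$\bar V(c)-\tilde V(c)=\mathrm{Av}\sum_kL_k(s_k),\qquad\mathrm{Av}\sum_k\int_{m_k}^{s_k}(\hat\ell_k-\lambda)\ge0. \tag{C.1}$$

Fix a class, one of its two values of $m$, and $0<\gamma\le1$. We claim that there is $Z\ge0$ with $\|Z\|\le C\{\log(2M)+v/\gamma\}/M$ such that
$$L(s)+4\int_m^s(\hat\ell-\lambda)\le4\gamma|s-m|+Z \tag{C.2}$$
whenever $s$ is the length of a set $\{\hat\ell>y\}$ or $\{\hat\ell\ge y\}$.

By reflection, assume $s>m$. Put $b=\lambda+\gamma$ and
$$X(t)=\frac1M\sum_{m<U_i\le t}(Q_i-b),\qquad Z_0=\sup_{t\ge m}\Big\{X(t)+\frac{L(t)}2\Big\}.$$
The probabilities of a positive and of a negative observation in $(m,t]$ are $p_1=\lambda(t-m)-L(t)$ and $p_0=(1-\lambda)(t-m)+L(t)$. Thus
$$(1-\lambda)p_1-\lambda p_0=-L(t),\qquad(1-\lambda)^2p_1+\lambda^2p_0\le v(t-m)+L(t).$$

Write $Q_i-b=(1-\lambda)Q_i-\lambda(1-Q_i)-\gamma$, and let $\eta=1/\{2(1+v/\gamma)\}$. Apply Lemma 2 to the positives, the negatives, and all observations, with parameters $\eta(1-\lambda)$, $\eta\lambda$, and $1/2$, respectively, omitting any term whose coefficient is zero. For all $t\ge m$, this gives
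$$X(t)\le-L(t)+\eta\{v(t-m)+L(t)\}-\frac{\gamma(t-m)}2+W\le-\frac{L(t)}2+W,$$
where $\|W\|\le C/(\eta M)$. Hence $\|Z_0\|\le C(1+v/\gamma)/M$.

Lemma 3 with $g=b$, followed by (A.5), gives $\int_m^1(\hat\ell-b)_+\le2Z_0+4B^*$. Let $J$ be the part of the level set that lies to the right of $m$. It is $(m,s]$ or $(m,s)$, and its last sample point, if any, ends a block. By (A.6), the continuity of $L$, and (A.5),
$$\frac{L(s)}2-Z_0\le\int_J(b-\hat\ell)\,d\mu\le2\int_m^s(b-\hat\ell)_++4B^*.$$
These two bounds give (C.2) with $Z=10Z_0+24B^*$.

We use (C.2) in two ways. First take $\gamma=\min\{1,\sqrt{K/(cM)}\}$ in every class. Since $\mathrm{Av}\sum_k|s_k-m_k|\le2c$, (C.1) gives
$$\|\bar V(c)-\tilde V(c)\|\le C\{\sqrt{Kc/M}+K\log(2M)/M\}.$$

Next let $\Gamma_k$ and $r_k$ be the quantities of Lemma 1 for $\bar\ell_k$ at level $\lambda$. Both values of $m_k$ lie in the window, and $L_k(t)\ge\int_{m_k}^t(\lambda-\bar\ell_k)$. Lemma 1(ii) and (A.1) then give $\Gamma_k|t-m_k|\le5L_k(t)+r_k$. With $\gamma=\Gamma_k/40$, the term $4\gamma|s-m|$ in (C.2) is at most $L_k(s)/2+r_k/10$. By (C.1) and Lemma 1(iii),
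$$\|\bar V(c)-\tilde V(c)\|\le C\Big\{\sum_kr_k+\frac{K\log(2M)}M\Big\}.$$
The smaller of the two bounds proves the theorem. ∎

## D. Proofs of the Corollaries

### D.1. Proof of Corollary 1

Both $V$ and the hit rate of the ranking are nondecreasing and 1-Lipschitz in $c$, so $\hat\Delta$ is 1-Lipschitz. The function $R^*(\ell,\cdot)$ is also 1-Lipschitz. Indeed, mixing a rule with $\phi\equiv0$ or $\phi\equiv1$ changes its call rate from $c$ to $c'$ and increases its regret by at most $|c-c'|$.

Apply Theorem 1(a) and (b), with $x=\log(2M/q)$, at the points $jK/M$ for $0<j<M$. The regret vanishes at $0$ and $K$. A union bound and the two Lipschitz properties complete the proof. ∎

### D.2. Proof of Corollary 2

Take $a=\lambda$. Near $t_k^*$, the difference $|\theta_k(t)-\alpha|$ is of exact order $|t-t_k^*|^{\beta_k}$. Hence $T_k^+-t_k^*$ and $t_k^*-T_k^-$ are both of exact order $M^{-1/(2\beta_k+1)}$. The level is therefore admissible, and $\bar\tau$ is bounded away from zero.

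After the widest window is removed, $\Omega(\lambda)$ is of exact order $M^{-1/2-1/(4\beta+2)}=M^{-(\beta+1)/(2\beta+1)}$, which is at least $M^{-1}$. The result follows from (B.1) and (B.12). ∎

### D.3. Proof of Corollary 3

If (2.5) holds, then $\sum_kw_k\le2c$, so $\Omega(a_c)\le\sqrt{Kc/(2M)}$ by the Cauchy–Schwarz inequality. Otherwise $\Omega(a_c)=0$. Theorem 1(a) and Theorem 3 now give the upper bounds, since the additive terms are at most $\sqrt{Kc/M}$ in the stated ranges.

For the lower bound, take $\ell_k\equiv1/2$ and $\alpha=\pi/4+\varepsilon\sqrt{K/(2c)}$. Then $0<\alpha-\pi/4\le1/(3\sqrt2)$, so $v$ is bounded away from zero. Every window is $[0,2c/K]$, and $\bar\tau=1/2$. By (B.12), $R^*(\ell,c)\ge\sqrt{Kc/M}/C$. Dividing by $c$ completes the proof. ∎
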